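# A SHORT PROOF OF THE LIMIT THEOREMS FOR PERTURBATION SUBSAMPLING, WITH CORRECTED HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The perturbation subsampling estimator of Yao and Jin (2024) minimizes a randomly weighted convex objective function. We derive its conditional and unconditional limit theorems from one short argument. The argument examines the weighted gradient at finitely many points, and needs neither the convexity lemma nor an argmin theorem. Consistency is proved under the original assumptions. Counterexamples show that these assumptions, read literally, do not imply the stated normal limits. We obtain the unconditional limit when the expected Hessian is the Hessian of the expected objective function. Under a continuity condition on the Hessian, we show that the conditional limit holds almost surely if and only if the weights satisfy Lindeberg's condition, as they do whenever the sampling fraction stays away from one.

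**Key words and phrases:** Asymptotic normality, convex objective function, cutting plane, discretization, perturbation, subsampling.

## 1. Introduction

Perturbation subsampling reduces the cost of M-estimation by retaining each observation with a given probability and attaching random weights to those retained. Its justification rests on Theorems 1 and 2 of Yao and Jin (2024). The first describes the estimator around the full-data estimator, given the data. The second describes it around the true parameter, unconditionally.

Two routes to such results are well established. Taylor expansion of the estimating equation requires control of the random Hessian over a neighborhood (Kuchibhotla (2018); Wang, Zou and Wang (2022)). The convexity method needs less smoothness (Haberman (1989); Niemiro (1992); Bose and Chatterjee (2003); Brunel (2025)), and its simplest form known to us is that of Hjort and Pollard (1993). One expands the objective function to second order at each point, makes the expansion uniform by the convexity lemma (Andersen and Gill (1982); Pollard (1991)), and passes to the minimizers by an argmin lemma. Related linearization results for monotone estimating functions are due to Brown (1985) and Ritov (1987). In one dimension, no uniform expansion is needed, because the sign of the derivative at a point tells on which side the minimizer lies (Huber (1964); Ferger (2025)).

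In this paper, we carry the one-dimensional argument over to any fixed dimension. A gradient excludes a half-space, as in the cutting-plane method (Kelley (1960)), and finitely many half-spaces suffice to trap the minimizer. The gradients are needed near a random point, which we round to a lattice, following Le Cam's device for one-step estimators (van der Vaart (1998, Sec. 5.7)). One calculation then gives both theorems. The normal limits require conditions on the Hessian and, in the conditional case, on the weights, that are missing from the original statements. We state these conditions and show that none can simply be deleted. Section 2 defines the estimator, Section 3 states the results, and Section 4 gives the counterexamples. Section 5 compares the argument with earlier ones. Complete proofs follow in the Supplementary Material at the end of the paper.

## 2. The Perturbation Subsampling Estimator

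### 2.1. Convex objective function

Let $Z_1,Z_2,\ldots$ be independent copies of $Z=(X,Y)$. Let $f(\beta,z)$ be convex in $\beta\in\mathbb R^d$, with $Ef(\beta,Z)$ finite. We write $Ph=Eh(Z)$ and $P_nh=n^{-1}\sum_{i=1}^nh(Z_i)$, and usually suppress the argument $z$. The true parameter $\beta_0$ minimizes $Pf(\beta)$, and the full-data estimator $\hat\beta_n$ minimizes $P_nf(\beta)$.

### 2.2. Stochastic weights

Let $r_n<n$ be the expected subsample size, and put $q_n=r_n/n$. Let $W_n=U_nV_n$, where $U_n\sim\text{Bernoulli}(q_n)$, and $V_n\ge0$ is independent of $U_n$ with mean $1/q_n$ and variance $b_n^2$. Then
$$EW_n=1,\qquad EW_n^2=\frac{d_n}{q_n},\qquad \operatorname{var}(W_n)=\frac{a_n}{q_n},\tag{2.1}$$
where $d_n=1+b_n^2q_n^2$ and $a_n=d_n-q_n>0$. Take independent copies $W_{n,1},\ldots,W_{n,n}$ of $W_n$, independent of the data, and put
$$\tilde P_nh=\frac1n\sum_{i=1}^nW_{n,i}h(Z_i).$$
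The perturbation subsampling estimator $\tilde\beta_n$ minimizes $\tilde P_nf(\beta)$.

Both estimators may be any measurable choice of minimizer, over $\mathbb R^d$ or over the parameter space. Their values are arbitrary when no minimizer exists.

## 3. Theoretical Results

All limits are taken as $n\to\infty$ and $r_n\to\infty$. We write $Pr^*$ for probability given the data, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\dot f$ and $\ddot f$ for the gradient and Hessian in $\beta$. Put
$$C_{1n}=P_n\ddot f(\hat\beta_n),\quad M_{1n}=P_n\dot f(\hat\beta_n)\dot f(\hat\beta_n)^T,\quad C_2=P\ddot f(\beta_0),\quad M_2=P\dot f(\beta_0)\dot f(\beta_0)^T.$$

**Assumption 1.** *The minimizer $\beta_0$ is unique and lies in the interior of the parameter space.*

**Assumption 2.** *For $\beta$ in a neighborhood of $\beta_0$, $f$ is twice differentiable and $P\|\dot f(\beta)\|^2<\infty$. The matrices $C_2$ and $M_2$ are positive definite.*

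**Assumption 3.** *For some $\alpha>0$, $\limsup_n q_n^{2+\alpha}EV_n^{2+\alpha}<\infty$.*

These are the assumptions of Yao and Jin (2024), without compactness of the parameter space. Those authors regard square integrability as part of their second assumption, and their statements require $M_2$ to be invertible, so we have written both in. Each normal limit also uses one of the following conditions.

**Assumption 4.** *The derivative of $\beta\mapsto P\dot f(\beta)$ at $\beta_0$ exists and equals $C_2$.*

**Assumption 5.** *$P\sup_{\|\beta-\beta_0\|\le\delta}\|\ddot f(\beta)-\ddot f(\beta_0)\|\to0$ as $\delta\to0$.*

Assumption 4 is implicit in Yao and Jin's use of Theorem 4 of Niemiro (1992) for the full-data estimator. Assumption 5 implies Assumption 4, by the mean value inequality. It holds for linear, logistic, and probit regression whenever $E\|X\|^2<\infty$, because in those models $\ddot f$ is $xx^T$ times a bounded continuous function.

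The first theorem is the conditional one.

**Theorem 1.** *Under Assumptions 1–3, for almost every data sequence,*
$$Pr^*(\|\tilde\beta_n-\hat\beta_n\|\ge\epsilon)\to0\quad\text{for all }\epsilon>0.\tag{3.1}$$
*Suppose that Assumption 5 also holds. Then the conditional limit*
$$(C_{1n}^{-1}M_{1n}C_{1n}^{-1})^{-1/2}\sqrt{\frac{r_n}{a_n}}\,(\tilde\beta_n-\hat\beta_n)\xrightarrow{D}N_d(0,I)\tag{3.2}$$
*holds for almost every data sequence if and only if $\xi_n=(W_n-1)/\sqrt{\operatorname{var}(W_n)}$ satisfies*
$$E\big[\xi_n^2\,1\{|\xi_n|>u\sqrt n\}\big]\to0\quad\text{for all }u>0.\tag{L}$$
*Condition (L) holds if $r_n^{\alpha}a_n^{2+\alpha}\to\infty$, and in particular if $\limsup_nq_n<1$.*

The second theorem is the unconditional one.

**Theorem 2.** *Under Assumptions 1–3,*
$$Pr(\|\tilde\beta_n-\beta_0\|\ge\epsilon)\to0\quad\text{for all }\epsilon>0.\tag{3.3}$$
*If Assumption 4 also holds, then*
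$$(C_2^{-1}M_2C_2^{-1})^{-1/2}\sqrt{\frac{r_n}{d_n}}\,(\tilde\beta_n-\beta_0)\xrightarrow{D}N_d(0,I).\tag{3.4}$$

**Remark 1.** The proof of Theorem 2 never differentiates $f$ twice. It applies with $C_2$ replaced by the derivative of $P\dot f$ at $\beta_0$, whenever that derivative exists and is positive definite.

If $a_n$ stays away from zero and convergence in probability of the conditional law suffices, then Assumption 5 is needed only to make $C_{1n}$ consistent.

**Corollary 1.** *Under Assumptions 1–4, if $\liminf_na_n>0$, then the conditional law of $\sqrt{r_n/a_n}\,(\tilde\beta_n-\hat\beta_n)$ converges weakly, in probability, to $N_d(0,C_2^{-1}M_2C_2^{-1})$. If also $C_{1n}\to C_2$ in probability, then (3.2) holds in the same sense.*

## 4. Counterexamples

Each example has $d=1$, $Y\sim N(0,1)$, and $\beta_0=0$, and satisfies Assumptions 1–3.

**Example 1 (Assumption 4 cannot be deleted from Theorem 2).** Let $X$ be uniform on $(0,1)$ and independent of $Y$. Let $\chi$ be smooth, odd, bounded, nondecreasing, zero on $[-1,1]$, and not identically zero. Put
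$$f(\beta,x,y)=\frac{\beta^2}{2}-y\beta+\int_0^\beta\chi(u/x)\,du.$$
Then $C_2=M_2=1$. For $|\beta|\le1$, a change of variable gives $P\dot f(\beta)=(1+\kappa)\beta$, where $\kappa=\int_1^\infty\chi(u)u^{-2}du>0$. By Remark 1, the left side of (3.4) tends to $N(0,(1+\kappa)^{-2})$.

**Example 2 (Assumption 4 cannot replace Assumption 5 in Theorem 1).** Let $q_n=1/2$ and $f(\beta,y)=h(\beta)-y\beta$, where
$$h'(\beta)=2\beta+\int_0^\beta\sin(1/u)\,du.$$
The integral is $O(\beta^2)$, by integration by parts. Hence $C_2=h''(0)=2$, $1\le h''\le3$, and Assumption 4 holds.

Because $h'(\hat\beta_n)$ is the sample mean of the $Y_i$, the density of $\hat\beta_n$ on $(0,n^{-1/2})$ is at least $\sqrt n\,\phi(3)$, where $\phi$ is the standard normal density. The proportion of this interval on which $\sin(1/\beta)\ge1/2$ tends to $1/3$. Thus $C_{1n}=2+\sin(1/\hat\beta_n)$ is at least $5/2$ with probability bounded away from zero, while $M_{1n}\to1$. By Corollary 1, the left side of (3.2), divided by $C_{1n}/2$, is conditionally asymptotically standard normal. Therefore (3.2) fails, even in probability.

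**Example 3 (condition (L) is not automatic).** Let $f(\beta,y)=(y-\beta)^2$, $r_n=n-1$, and $V_n=1/q_n$. Assumption 5 holds. With probability $q_n^n\to e^{-1}$, every observation is retained with the same weight, and then $\tilde\beta_n=\hat\beta_n$. This atom at zero rules out (3.2).

## 5. Discussion

The proof saves work in three places, compared with the convexity method.

1. Lemma 1 below, whose proof is a finite cover of a sphere, replaces both the convexity lemma and the argmin lemma. It also gives consistency. No uniform approximation of the weighted objective function or its gradient is established or quoted.
2. The objective function is never expanded. The remainder in the gradient is handled by one variance bound.
3. The conditional and unconditional theorems come from the same calculation, with the weights centered at one or at zero.

The only limit theorems of probability that we use are the strong law, Slutsky's lemma, and the Lindeberg–Feller theorem. We have not considered the repeated subsampling procedures of Yao and Jin (2024), or their variance estimators. Their own proofs appear in an online supplement, which we have not consulted, so the comparison above is with the general methods described in Section 1.

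## Supplementary Material

### S1. Notation and two lemmas

We treat two cases together, indexed by $c$.

| | Random quantities | $Q_n$ | $\theta_n$ | $\tau_n^2=E(W_n-c)^2/n$ |
|---|---|---|---|---|
| $c=0$ (Theorem 2) | data and weights | $P$ | $\beta_0$ | $d_n/r_n$ |
| $c=1$ (Theorem 1) | weights only | $P_n$ | $\hat\beta_n$ | $a_n/r_n$ |

When $c=1$, we fix a data sequence outside the null sets arising from countably many uses of the strong law. Thus $Q_n$ and $\theta_n$ are nonrandom in both cases. Assumption 3 bounds $d_n=q_n^2EV_n^2$, so $\tau_n\to0$. Independence and (2.1) give, for every square-integrable $h$,
$$E\|(\tilde P_n-Q_n)h\|^2\le\tau_n^2\,Q_n\|h\|^2.\tag{S.1}$$

The first lemma says that finitely many gradients locate a minimizer.

**Lemma 1.** *Let $\epsilon>0$, and let $g(t)\in\mathbb R^d$ satisfy $t^Tg(t)>0$ on the sphere $\|t\|=\epsilon$. There are a finite subset $T$ of this sphere and a number $\eta>0$ with the following property. If $L:\mathbb R^d\to\mathbb R$ is convex, $x\in\mathbb R^d$, and*
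$$\|\nabla L(x+t)-g(t)\|\le\eta\quad\text{for all }t\in T,$$
*then $L$ has a minimizer, and all its minimizers lie within $2\epsilon$ of $x$.*

**Proof.** The open half-spaces $\{y:(y-t)^Tg(t)>0\}$ cover the sphere $\|y\|=2\epsilon$, as the choice $t=y/2$ shows. Let $T$ index a finite subcover. By compactness, $\max_{t\in T}(y-t)^Tg(t)>3\epsilon\eta$ on that sphere, for some $\eta>0$.

By translation, we may take $x=0$. Since $\|y-t\|\le3\epsilon$, each $y$ on that sphere has a $t\in T$ with
$$L(y)-L(t)\ge(y-t)^T\nabla L(t)\ge(y-t)^Tg(t)-3\epsilon\eta>0.$$
The closed convex set $\{L\le\min_TL\}$ therefore misses the sphere. It contains a point of $T$, so it lies inside the sphere, and $L$ attains its minimum there. ∎

The last step, from a sphere to its exterior, is the usual one; compare Lemma 2 of Hjort and Pollard (1993).

The second lemma does not involve the weights. Put $\psi=\dot f(\beta_0)$ and
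$$\omega_1(\delta)=\sup_{\|\beta-\beta_0\|\le\delta}\|\dot f(\beta)-\psi\|^2,\qquad\omega_2(\delta)=\sup_{\|\beta-\beta_0\|\le\delta}\|\ddot f(\beta)-\ddot f(\beta_0)\|.$$

**Lemma 2.** *Under Assumption 2, $Q_n\omega_1(\delta_n)\to0$ for every sequence $\delta_n\to0$. Under Assumption 5, the same holds for $\omega_2$.*

**Proof.** Take a cube with center $\beta_0$ and half-side $2\delta$ inside the neighborhood of Assumption 2. Given $z$ and $\|\beta-\beta_0\|\le\delta$, choose a vertex $v$ such that the coordinates of $v-\beta$ have the signs of those of $\dot f(\beta)$. The gradient of a convex function is monotone, so, in the $\ell_1$ norm,
$$\delta\|\dot f(\beta)\|_1\le(v-\beta)^T\dot f(\beta)\le(v-\beta)^T\dot f(v)\le3\delta\|\dot f(v)\|_1.$$
There are finitely many vertices, so $\omega_1(\delta)$ is integrable. Dominated convergence gives $P\omega_1(1/k)\to0$ as $k\to\infty$, and Assumption 5 says the same of $\omega_2$. Finally, $\limsup_nQ_n\omega_j(\delta_n)\le P\omega_j(1/k)$ for every large $k$, by monotonicity in $\delta$ and the strong law. ∎

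We use the Lindeberg–Feller theorem in the following form (van der Vaart (1998, Prop. 2.27); Feller (1971, Sec. XV.6)). For each $n$, let $A_{n,1},\ldots,A_{n,n}$ be independent centered random vectors, and suppose that the sum of their covariance matrices tends to $M$. If $\sum_iE[\|A_{n,i}\|^21\{\|A_{n,i}\|>\epsilon\}]\to0$ for all $\epsilon>0$, then $\sum_iA_{n,i}\xrightarrow{D}N(0,M)$. For scalar variables with $M>0$ and $\max_i\operatorname{var}(A_{n,i})\to0$, the converse also holds.

### S2. Proof of Theorems 1 and 2

**Step 1: Consistency.** Put $g(t)=P\dot f(\beta_0+t)$. For small $t\ne0$, convexity and Assumption 1 give
$$t^Tg(t)\ge Pf(\beta_0+t)-Pf(\beta_0)>0.\tag{S.2}$$
Take $T$ and $\eta$ from Lemma 1, with $\epsilon=1/k$ and $k$ large. For each $t\in T$, the strong law gives $P_n\dot f(\beta_0+t)\to g(t)$ almost surely. By (S.1), $\tilde P_n\dot f(\beta_0+t)\to g(t)$ in probability, in both cases.

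Apply Lemma 1 with $x=\beta_0$ to the convex functions $P_nf$ and $\tilde P_nf$, and let $k\to\infty$. We obtain $\hat\beta_n\to\beta_0$ almost surely, and $\tilde\beta_n\to\beta_0$ in probability in both cases. This proves (3.1) and (3.3). The global minimizers so found lie in the parameter space, so restricting the minimization to that space changes nothing.

**Step 2: Linearization.** From now on, Assumption 4 holds if $c=0$, and Assumption 5 holds if $c=1$. Since $g$ is continuous at zero, (S.2) forces $P\psi=g(0)=0$. Put
$$S_n=\frac{(\tilde P_n-Q_n)\psi}{\tau_n},\qquad L_n(s)=\frac{\tilde P_nf(\theta_n+\tau_ns)}{\tau_n^2}.$$
By (S.1), $S_n$ is bounded in probability. Fix $s$, and put $\delta_n=\|\theta_n-\beta_0\|+\tau_n\|s\|$, which tends to zero. For large $n$,
$$\nabla L_n(s)=S_n+\frac{Q_n\dot f(\theta_n+\tau_ns)}{\tau_n}+\frac{(\tilde P_n-Q_n)\{\dot f(\theta_n+\tau_ns)-\psi\}}{\tau_n}.$$

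By (S.1) and Lemma 2, the last term has mean square at most $Q_n\omega_1(\delta_n)\to0$.

The middle term tends to $C_2s$. For $c=0$, this is Assumption 4. For $c=1$, we have $P_n\dot f(\hat\beta_n)=0$, so the mean value inequality puts the middle term within $\|s\|P_n\omega_2(\delta_n)\to0$ of $P_n\ddot f(\beta_0)s$, which tends to $C_2s$. Hence
$$\nabla L_n(s)=S_n+C_2s+o_p(1)\quad\text{for each fixed }s.\tag{S.3}$$

Now fix $\epsilon>0$, and take $T$ and $\eta$ from Lemma 1 for the map $t\mapsto C_2t$. Round $-C_2^{-1}S_n$ to a point $x_n$ of a fixed lattice, so fine that
$$\|x_n+C_2^{-1}S_n\|\le\epsilon,\qquad\|S_n+C_2x_n\|\le\eta/2.$$
With probability as close to one as we wish, $x_n$ lies in a finite set that does not depend on $n$. By a union bound, (S.3) therefore also holds at the random points $s=x_n+t$, for $t\in T$. Thus
$$\max_{t\in T}\|\nabla L_n(x_n+t)-C_2t\|\le\eta/2+o_p(1).$$
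By Lemma 1, with probability tending to one, all minimizers of $L_n$ lie within $2\epsilon$ of $x_n$, and hence within $3\epsilon$ of $-C_2^{-1}S_n$. Since $\epsilon$ is arbitrary,
$$\frac{\tilde\beta_n-\theta_n}{\tau_n}=-C_2^{-1}S_n+o_p(1).\tag{S.4}$$

**Step 3: The linear term.** Put
$$\xi_{n,i}=\frac{W_{n,i}-c}{\sqrt n\,\tau_n},\qquad\lambda_n(u)=E\big[\xi_{n,1}^21\{|\xi_{n,1}|>u\sqrt n\}\big]\le1.$$
Assumption 3 gives $E|W_n-c|^{2+\alpha}\le1+q_nEV_n^{2+\alpha}=O(q_n^{-1-\alpha})$. Hence, for fixed $u>0$,
$$\lambda_n(u)\le\frac{E|\xi_{n,1}|^{2+\alpha}}{(u\sqrt n)^{\alpha}}=O\big\{r_n^{-\alpha/2}(r_n\tau_n^2)^{-1-\alpha/2}\big\}.\tag{S.5}$$
For $c=0$, we have $r_n\tau_n^2=d_n\ge1$, so $\lambda_n(u)\to0$. For $c=1$, the statement $\lambda_n(u)\to0$ is (L), which we now assume. In that case $r_n\tau_n^2=a_n\ge1-q_n$, so (S.5) also proves the last sentence of Theorem 1.

In both cases, $S_n=n^{-1/2}\sum_i\xi_{n,i}\psi(Z_i)$ is a sum of independent centered vectors, with covariance matrix $Q_n\psi\psi^T\to M_2$. Its Lindeberg sum is
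$$Q_n\big[\|\psi\|^2\lambda_n(\epsilon/\|\psi\|)\big]\le K^2\lambda_n(\epsilon/K)+Q_n\big[\|\psi\|^21\{\|\psi\|>K\}\big].$$
The right side vanishes on letting $n\to\infty$ and then $K\to\infty$ through the integers. Hence $S_n\xrightarrow{D}N_d(0,M_2)$.

**Step 4: Standardization.** For $c=0$, Step 3 and (S.4) give (3.4). For $c=1$, apply Lemma 2 with $\delta_n=\|\hat\beta_n-\beta_0\|$. Its first part, with the strong law and the Cauchy–Schwarz inequality, gives $M_{1n}\to M_2$. Its second part gives $C_{1n}\to C_2$. Now Step 3, (S.4), and Slutsky's lemma give (3.2). ∎

### S3. Necessity of (L) and proof of Corollary 1

The proof of (3.1)–(3.4) is complete. This section proves the two additional assertions of Section 3.

**Necessity of (L).** Take $c=1$. Neither (S.4) nor the convergence of $M_{1n}$ and $C_{1n}$ used (L). Thus (3.2) implies $S_n\xrightarrow{D}N_d(0,M_2)$. Let $\psi_1$ be the first coordinate of $\psi$. Since $P_n\psi_1^2$ converges, $\max_{i\le n}\psi_1(Z_i)^2/n\to0$. The converse part of the Lindeberg–Feller theorem then gives, for all $\epsilon,\gamma>0$,
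$$\gamma^2\lambda_n(\epsilon/\gamma)\,P_n1\{|\psi_1|>\gamma\}\le P_n\big[\psi_1^2\lambda_n(\epsilon/|\psi_1|)\big]\to0.$$
Since $M_2$ is positive definite, we can choose $\gamma$ with $Pr(|\psi_1(Z)|>\gamma)>0$, and (L) follows. ∎

**Proof of Corollary 1.** We subtract two expansions, as is usual in bootstrap theory. Steps 1 and 2 with $c=0$ also apply to the weights $W_{n,i}\equiv1$, for which (S.1) holds with $\tau_n^2=1/n$. Thus
$$\tilde\beta_n-\beta_0=-C_2^{-1}\tilde P_n\psi+o_p(r_n^{-1/2}),\qquad\hat\beta_n-\beta_0=-C_2^{-1}P_n\psi+o_p(n^{-1/2}).$$
Because $\liminf_na_n>0$, it follows that
$$\sqrt{r_n/a_n}\,(\tilde\beta_n-\hat\beta_n)=-C_2^{-1}S_n+R_n,$$
where $S_n$ is the sum for $c=1$, and $R_n\to0$ in unconditional probability. By Markov's inequality, $Pr^*(\|R_n\|>\epsilon)\to0$ in probability.

Condition (L) holds by (S.5). Neither Step 3 nor the proof that $M_{1n}\to M_2$ uses Assumption 5. Both assertions now follow from Slutsky's lemma. ∎
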